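# On the Ambiguity Left by Latent Covariate Shift, and the Cost of Resolving It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study expert data with a hidden context in a contextual MDP whose reward does not depend on the context. Without covariate shift, matching the expert's marginal stationary distribution is optimal. We show that under shift it can return the worst policy, and we ask how much ambiguity the shift leaves. With $K$ contexts and known dynamics, the data determine a list of $O(\epsilon^{-(K-2)/2})$ policies, one of which is $\epsilon$-optimal. The exponent is exact, and the bound does not involve the states, the actions or the horizon. We then determine, up to absolute constants, how many reward observations resolve the ambiguity when $K\ge 9$ and $\epsilon$ is small. When the two context distributions cover each other, gradient descent on the context weights resolves it efficiently. When the data contain contexts that never occur online, the same task is hard under a standard cryptographic assumption.

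## 1 Introduction

Logs of expert behavior often omit something the expert knew, such as a patient's impairment. They may also come from a different population than the one in which a learner will act. Tennenholtz et al. (2021a) model this by a contextual MDP in which the context is visible online, missing from the data, and differently distributed in the two. They prove that imitation can be impossible when the reward depends on the context. At the easy end of their spectrum they place *context-free rewards*, where the context affects only the dynamics.

That end is less easy than it appears. Their Theorem 3 states that every deterministic policy matching the expert's marginal stationary distribution is then optimal. This is true without shift, but a three-context example refutes it under shift (Proposition 1). We therefore ask: **when the reward is context-free, how many different policies remain plausible, and how hard is it to find the right one?**

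The reward is an arbitrary function of state and action, so one might expect the answer to grow with the state space. It does not. An optimal expert makes its population look as good as possible. Hence, among all context distributions that can explain the data, the true one has the lowest average optimal value. It minimizes a linear function over a known convex set of dimension less than $K$, the number of contexts. Section 3 uses this to count the plausible policies, and Section 4 uses it to choose among them.

We obtain four results, where $C$ bounds the ratio of online to expert context probabilities.

1. For fixed $K\ge3$ and $C$, the shortest list guaranteed to contain an $\epsilon$-optimal policy has worst-case size $\Theta(\epsilon^{-(K-2)/2})$. For $K=2$, two policies suffice, and one of them is exactly optimal.
2. For $K\geq 9$ and small $\epsilon$, the minimax number of rewarded episodes is $\Theta\big(\frac{(C-1)K}{\epsilon^2}\log\frac{C-1}{\epsilon}\big)$.
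3. If the shift is also bounded in the reverse direction, an efficient algorithm has regret of order $\sqrt{KT}$ over $T$ episodes, which is optimal.
4. Without the reverse bound, and assuming local pseudorandom generators, efficient learners need almost as many rewards in the worst case as they would with no expert data.

## 2 Preliminaries

**Online Environment.** The sets $\mathcal S,\mathcal A,\mathcal X$ of states, actions and contexts are finite, and $K=|\mathcal X|$. An episode draws a context $x\sim\rho_o$, which the learner sees, and a state $s_0\sim\nu(\cdot|x)$. It then evolves by $P(\cdot|s,a,x)$. The mean reward $r(s,a)\in[0,1]$ does not depend on $x$. For a policy $\pi(a|s,x)$ and discount $\gamma\in(0,1)$, let
$$d^\pi(s,a|x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a\mid x),\qquad v^\pi(x)=\langle r,d^\pi(\cdot|x)\rangle .$$
We write $v^*(x)=\max_\pi v^\pi(x)$, $\Delta^\pi=v^*-v^\pi\ge0$, and $\mathrm{gap}(\pi)=\langle\rho_o,\Delta^\pi\rangle$. The unit vector at $x$ is $e_x$, and $[n]=\{1,\dots,n\}$.

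**Confounded Expert Data.** For a context distribution $\rho$, put $d^\pi_\rho=\sum_x\rho(x)d^\pi(\cdot|x)$. The expert $\pi^*$ is optimal in every context. Its contexts follow an unknown distribution $\rho_e$ and are not recorded. The data reveal $\mu=d^{\pi^*}_{\rho_e}$. We use a quantitative form of the support condition of Tennenholtz et al. (2021a).

**Assumption 1 (Coverage).** $\rho_o\le C\rho_e$ pointwise, for a known $C>1$. We write $\kappa=C-1$.

The learner knows $P,\nu,\gamma,\rho_o$ and $\mu$, but not $r,\rho_e$ or $\pi^*$. Thus demonstrations and reward-free interaction are treated as plentiful. Appendix B covers finitely many demonstrations.

**Access to Reward.** In a *rewarded episode*, each visit to $(s,a)$ returns an independent reward in $[0,1]$ with mean $r(s,a)$, whose law depends only on $(s,a)$. Our algorithms read one reward per episode, at an independent time equal to $t$ with probability $(1-\gamma)\gamma^t$. The state-action pair at that time has law $d^\pi(\cdot|x)$.

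The lower bounds of Section 4 use Bernoulli rewards. They hold even if the learner reads all rewards and knows the exact law of the expert's whole trajectory.

## 3 Imitation Learning with a Context-Free Reward

In this section no reward is observed. We first examine distribution matching, and then measure the ambiguity in the data.

### 3.1 Distribution Matching under Shift

The ambiguity set $\Upsilon_{\pi^*}$ of Tennenholtz et al. (2021a) consists of the deterministic policies with $d^\pi_{\rho_o}=\mu$. Such a policy earns under $\rho_o$ what the expert earned under $\rho_e$. This implies optimality if $\rho_o=\rho_e$. If the online population is easier, it forces the learner to underperform.

**Proposition 1 (Catastrophic Matching).** *There is an instance with three contexts, a context-free reward and fully supported $\rho_o,\rho_e$, in which $\Upsilon_{\pi^*}$ contains a suboptimal policy that minimizes the value in every context.*

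Appendix A gives the example. To account for shift, we let the context distribution vary along with the policy.

**Definition 1 (Explanation).** A pair $(\rho,\pi)$ is an *explanation* if $\rho$ is a distribution with $C\rho\ge\rho_o$ and $d^\pi_\rho=\mu$. Let $F$ be the set of $\rho$ that occur in explanations.

In the variables $m_x=\rho(x)d^\pi(\cdot|x)\ge0$, explanations are described by $C\rho\ge\rho_o$, $\sum_xm_x=\mu$, and the flow equations
$$\sum_a m_x(s,a)=(1-\gamma)\rho(x)\nu(s|x)+\gamma\sum_{s',a'}P(s|s',a',x)\,m_x(s',a').$$
The policy is recovered as $\pi(a|s,x)\propto m_x(s,a)$ (Puterman, 1994). So $F$ is a polytope with a linear description of polynomial size, and it contains $\rho_e$.

**Lemma 1 (Gap Identities).** *Every explanation $(\rho,\pi)$ satisfies*
$$\mathrm{gap}(\pi)/C\ \le\ \langle\rho,\Delta^\pi\rangle=\langle\rho-\rho_e,v^*\rangle, \tag{1}$$
$$\mathrm{gap}(\pi)/C\ \le\ \langle\rho_e,\Delta^\pi\rangle=\langle\rho-\rho_e,v^\pi\rangle. \tag{2}$$

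This and all later results are proved in Appendix C.

### 3.2 The Size of the Ambiguity

By (1), $\rho_e$ minimizes $\langle\cdot,v^*\rangle$ over $F$, and every approximate minimizer comes with a nearly optimal policy. It is therefore enough to approximate the support function of $F$.

**Definition 2 ($\epsilon$-List).** Fix the environment, $C$ and $\mu$. An *$\epsilon$-list* is a set of policies that contains a policy of gap at most $\epsilon$, for every triple $(r,\rho_e,\pi^*)$ that satisfies our assumptions and produces $\mu$.

**Theorem 1 (List Size).**

*(a) If $K=2$, there is a $0$-list of size at most two.*

*(b) If $K\ge3$ and $0<\epsilon<\kappa/2$, there is an $\epsilon$-list of size at most $e^{O(K)}(\kappa/\epsilon)^{(K-2)/2}$.*

*(c) For every $K\ge3$ and $C>1$ there is $c>0$ such that, for all small $\epsilon$, some instance has no $\epsilon$-list of size below $c\,\epsilon^{-(K-2)/2}$.*

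**Remark 1.** With two contexts, a coin toss between the two policies earns at least half the optimal value in expectation, for any $C$ and without any reward.

**Remark 2.** The context-free assumption is essential. Take two equally likely contexts that reward opposite actions at each of $m$ equally likely initial states. All $2^m$ assignments give the same data, so small constant accuracy requires a list of size $2^{\Omega(m)}$, even without shift.

## 4 Using Reward to Resolve the Ambiguity

We now allow rewarded episodes. Without expert data, planning with upper confidence bounds on $r$ uses $\tilde O(|\mathcal S||\mathcal A|/\epsilon^2)$ of them. Let $T^*(K,C,\epsilon)$ be the least number with which some learner, given the data, outputs a policy of expected gap at most $\epsilon$ on every instance. The state and action spaces may be arbitrarily large.

**Theorem 2 (Reward Complexity).** *For $0<\epsilon\le\min\{1,\kappa/2\}$,*
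$$T^*(K,C,\epsilon)=O\Big(\frac{\kappa K}{\epsilon^2}\log\frac\kappa\epsilon\Big).$$
*If $K\ge9$ and $\epsilon\le\kappa/(40C)^{15}$, a matching lower bound holds. The implied constants are absolute.*

The upper bound runs a bandit algorithm on the list of Theorem 1. Every listed policy satisfies $d^\pi_{\rho_o}\le C\mu$, so the policies share observations and only the logarithm of the list size matters. The running time, however, is exponential in $K$.

**Descent on the Context Weights.** Identity (2) suggests a faster method. Its right side is the regret of an online linear optimizer that plays $\rho$, competes with $\rho_e$, and receives the loss vector $v^\pi$. We can sample this vector if the expert's contexts also occur online.

Suppose then that $\chi^2(\rho_e\|\rho_o)\le\sigma^2$ for a known $\sigma$. Delete the contexts outside the support of $\rho_o$, which now have no expert mass. Let $\Pi_F$ be the projection onto $F$ in the norm $\|w\|_o^2=\sum_xw(x)^2/\rho_o(x)$.

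> **Algorithm 1: RL with Confounded Expert Data (Descent on Context Weights)**
>
> 1. Set $h=2\sigma/\sqrt{KT}$ and $\rho_1=\Pi_F(\rho_o)$.
> 2. For $t=1,\dots,T$:
>    - Take $\pi_t$ such that $(\rho_t,\pi_t)$ is an explanation.
>    - Run $\pi_t$. Observe the context $x_t$ and one reward $R_t$.
>    - Set $\rho_{t+1}=\Pi_F\big(\rho_t-h(R_t-\tfrac12)e_{x_t}\big)$.
> 3. Return $\pi_t$ for a uniformly random $t\in[T]$.

Each episode requires one convex quadratic program. The algorithm never estimates the reward function. It moves weight toward the contexts in which it earns little, and matches the data again.

**Theorem 3 (Efficient Correction).** *If $\chi^2(\rho_e\|\rho_o)\le\sigma^2$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\mathrm{gap}(\pi_t)\le\tfrac12C\sigma\sqrt{KT}.$$
*For $C=2$, $0<\sigma\le1/2$ and $T\ge K\ge3$, the output of every learner has expected gap $\Omega(\sigma\sqrt{K/T})$ on some such instance.*

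**Contexts that Never Occur Online.** Assumption 1 allows the data to contain contexts that the learner never meets. Theorem 2 shows that a number of rewards linear in $K$ still suffices. Their effect on computation is much greater. We use the following assumption on the generator of Goldreich (2000), in the form given by Daniely and Vardi (2021).

**Assumption 2 (Local Pseudorandom Generators).** For every $s>1$ there are $\ell$ and $f:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw a uniform $\theta\in\{0,1\}^k$ and $m=k^s$ independent uniform tuples $I_1,\dots,I_m$, each of $\ell$ distinct indices in $[k]$. For large $k$, no probabilistic polynomial-time algorithm given the tuples distinguishes $(f(\theta_{I_j}))_{j\le m}$ from uniform bits with advantage above $1/3$.

**Theorem 4 (Hardness of Correction).** *Suppose Assumption 2 holds. Fix $C>1$, $b\ge1$ and $\zeta\in(0,1)$. There is a constant $\epsilon>0$ such that no polynomial-time learner attains expected gap at most $\epsilon$ on all instances with $O\big(K^b(|\mathcal S||\mathcal A|)^{1-\zeta}\big)$ rewarded episodes.*

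For the same $C$ and $\epsilon$, an unrestricted learner needs only $O(K)$ episodes. Theorem 4 and the lower bound of Theorem 2 come from one construction, Lemma 2. It stores a secret in $\rho_e$ and makes the optimal online action any prescribed local function of that secret. The expert remains optimal for a context-free reward, and its trajectories reveal nothing about the secret.

## 5 Related Work

**Imitation with Hidden Contexts.** Our model is that of Tennenholtz et al. (2021a). Proposition 1 concerns Theorem 3 of their October 2021 version, whose proof treats a value attained under $\rho_o$ as attained under $\rho_e$. The principle that matching stationary distributions matches values goes back to Abbeel and Ng (2004). Zhang et al. (2020) and Swamy et al. (2022) study imitation when the confounder is also hidden from the acting learner. Epstein and Patel (2024) study identification from choices when menus are unobserved, a related one-step problem.

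**Reinforcement Learning with Confounded Data.** The idea of optimizing over context weights is due to Tennenholtz et al. (2021a). Their corrective sampling chooses weights that bring the data closest to the current policy, whereas Algorithm 1 updates the weights from observed rewards. They leave open whether the data improve learning efficiency. Theorems 2–4 answer this for context-free rewards and known dynamics.

Tennenholtz et al. (2021b) turn confounded data into linear constraints on a linear bandit. Balazadeh et al. (2024) turn demonstrations into a prior, assuming no shift. Kong and Yang (2022) bound reward queries in terms of the dimension of the reward class, which here is $|\mathcal S||\mathcal A|$. We know of no earlier list-size or reward bound in this model that depends only on the shift.

**Tools and Hardness Results.** We use the polytope approximation theorem of Naszódi et al. (2020), the analysis of EXP4 by Eldowa et al. (2024), and the gradient descent argument of Zinkevich (2003). The bandit estimate in the lower bound of Theorem 2 has a form familiar from bandits with expert advice (Seldin and Lugosi, 2016; Ito, 2024). We prove the version we need, and the new step is to realize it with confounded expert data. Computational barriers in other RL models appear in Kane et al. (2022) and Golowich et al. (2024). Our hard instances are tabular, have known dynamics, and contain a single decision.

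## 6 Conclusion

A context-free reward does not make imitation immune to covariate shift, but it confines the ambiguity to the dimension of the shift. That dimension governs both the number of plausible policies and the reward needed to choose among them. Whether the choice can be made efficiently depends on whether the expert's contexts occur often enough online.

Our bounds count rewards only, and the number of demonstrations we use still grows with the state space. We leave open the exact list exponent when whole trajectories are used in place of $\mu$, and the best dependence on $C$ in Theorem 3.

# Appendix

## A A Toy Example

All our examples are *two-step instances* with $\gamma=1/2$. The first action earns nothing and leads to an outcome state. That state pays a Bernoulli reward, regardless of the action taken there, and leads to an absorbing sink with reward zero. A policy's value is thus a quarter of its mean outcome reward. After the first step, all experts play one fixed action.

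**Proof of Proposition 1.** Fix $\delta\in(0,1)$ and $\eta\in(0,1/2]$. There is one initial state. Actions $a$ and outcomes $y$ lie in $\{\pm1\}$, and the contexts are $0,+1,-1$. In context $0$, action $a$ gives outcome $y$ with probability $(1+\delta ay)/2$. In context $y=\pm1$, both actions give outcome $y$.

For $\theta=\pm1$, define
$$r_\theta(y)=\tfrac12+\eta\theta y,\qquad\rho_\theta(0)=\tfrac12,\qquad\rho_\theta(y)=\tfrac14(1-\delta\theta y).$$
Let $\pi_\theta$ play $\theta$ in context $0$ and $-\theta$ in the other contexts. Only the action in context $0$ matters, and its mean outcome reward is $\frac12+\eta\delta\theta a$. So under $r_\theta$, the policy $\pi_\theta$ is optimal, while $\pi_{-\theta}$ is suboptimal and minimizes the value in every context.

Under $(\rho_\theta,\pi_\theta)$, the pair $(a,y)$ has probability $(1+\delta ay)/4$, whichever $\theta$ is used. Take $r=r_{+1}$, $\pi^*=\pi_{+1}$, $\rho_e=\rho_{+1}$ and $\rho_o=\rho_{-1}$. Then $\pi_{-1}\in\Upsilon_{\pi^*}$. ∎

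## B Finite Data and Structured Shift

The upper bounds require neither exact knowledge of $\mu$ nor a small context space.

**Proposition 2.**

*(a) Let $\epsilon\le1$. Suppose the learner knows only a vector $\bar\mu\ge\mu$ of total mass at most $1+\epsilon/C$. Then the upper bounds of Theorems 1–3 hold with $\epsilon$ added to the gap, per episode in Theorem 3. With probability $1-\delta$, such a vector can be obtained from $O(C^2|\mathcal S||\mathcal A|\epsilon^{-2}\log(|\mathcal S||\mathcal A|/\delta))$ independent draws from $\mu$.*

*(b) If $\rho_e$ lies in a known linear subspace of dimension $k$, the upper bounds hold with $k$ in place of $K$.*

Part (b) applies, for example, when the shift changes only the proportions of $k$ groups of contexts.

## C Missing Proofs

### C.1 Proofs for Section 3

**Proof of Lemma 1.** Since the reward is context-free,
$$\langle\rho,v^\pi\rangle=\langle r,d^\pi_\rho\rangle=\langle r,\mu\rangle=\langle\rho_e,v^*\rangle.$$
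Subtracting the two ends from $\langle\rho,v^*\rangle$ gives the equality in (1). Subtracting $\langle\rho_e,v^\pi\rangle$ from the two ends gives the equality in (2). The inequalities follow from $\Delta^\pi\ge0$ and $\rho,\rho_e\ge\rho_o/C$. ∎

We use the following theorem of Naszódi et al. (2020). If $G\subset\mathbb R^D$ is a convex body with centroid $0$ and $0<\delta<1/2$, then some polytope $Q$ with at most $e^{O(D)}\delta^{-(D-1)/2}$ vertices satisfies $(1-\delta)G\subseteq Q\subseteq G$.

**Proof of Theorem 1(a) and (b).** Suppose first that $\dim F\le1$, as is the case when $K=2$. List one explaining policy for each endpoint of $F$. Some endpoint minimizes $\langle\cdot,v^*\rangle$ over $F$, and its policy has gap zero by (1).

Otherwise, let $\bar\rho$ be the centroid of $F$ and put $\delta=\epsilon/\kappa$. Apply the cited theorem in the affine hull of $F$, which has dimension at most $K-1$. It gives a polytope $Q$, with the claimed number of vertices, such that
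$$(1-\delta)F+\delta\bar\rho\subseteq Q\subseteq F.$$
List one explaining policy for each vertex of $Q$.

For $\rho\in F$, the vector $\rho-\rho_o/C$ is nonnegative and has mass $\kappa/C$. Since $v^*\in[0,1]^K$, it follows that $\langle\bar\rho-\rho_e,v^*\rangle\le\kappa/C$. The point $(1-\delta)\rho_e+\delta\bar\rho$ lies in $Q$, so some vertex $\rho$ has $\langle\rho-\rho_e,v^*\rangle\le\delta\kappa/C$. By (1), its policy has gap at most $\epsilon$. ∎

**Proof of Theorem 1(c).** Let $\mathbb S$ be the unit sphere of $\{w\in\mathbb R^K:\sum_xw_x=0\}$, which has dimension $K-2$. For uniform $u\in\mathbb S$, the number $\beta=\mathbb E|\langle u,\theta\rangle|>0$ is the same for all $\theta\in\mathbb S$. Rounding $u$ to a finite $\epsilon$-net of $\mathbb S$ gives a distribution $\nu$ for which $H(\theta)=\mathbb E_\nu|\langle u,\theta\rangle|$ is always within $\epsilon$ of $\beta$.

*The instance.* Contexts and outcomes are both indexed by $[K]$, and $\rho_o$ is uniform. Every context starts at a state $u\sim\nu$, and the actions are $\pm1$. The outcome law is $(e_x+\rho_o)/2$ in context $x\ne1$, and $(e_1+\rho_o)/2+\tau au$ in context $1$. Here $0<\tau\le1/(2K)$.

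For $\theta\in\mathbb S$, let $r_\theta(y)=(1+\theta_y)/2$. In context $1$ the expert plays the optimal action $a_\theta(u)=\operatorname{sign}\langle u,\theta\rangle$, with ties broken as $+1$. Define
$$g=\mathbb E_\nu[a_\theta(u)u],\qquad t=\frac1{K(1+2\tau g_1)},\qquad\rho_\theta=\rho_o-2\tau tg .$$
Then $\rho_\theta$ has total mass one and $\rho_\theta(1)=t$. Fix $\tau=\tau(K,C)$ small enough that $t\le1/2$ and $\rho_\theta\ge\rho_o/C$ whenever $\|g\|\le1$.

In the other contexts both actions are optimal, and the expert plays $-a_\theta(u)$ with probability $1/(2(1-t))$. Under $\rho_\theta$, the action is then uniform given $u$. The outcome has law $(\rho_\theta+\rho_o)/2+\tau tg=\rho_o$. Hence $\mu$ does not depend on $\theta$.

*Counting.* For any policy $\pi$, put $m_\pi=\mathbb E[au\mid x=1]$. Then $\|m_\pi\|\le\max H\le\beta+\epsilon$, and under $r_\theta$,
$$\mathrm{gap}(\pi)=\frac{\tau}{8K}\big(H(\theta)-\langle m_\pi,\theta\rangle\big).$$
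A gap of at most $\epsilon$ therefore requires $\langle m_\pi,\theta\rangle\ge\beta-(1+8K/\tau)\epsilon$. For small $\epsilon$, this confines $\theta$ to a cap of angular radius $O_{K,C}(\sqrt\epsilon)$, whose measure is $O_{K,C}(\epsilon^{(K-2)/2})$. The caps of an $\epsilon$-list must cover $\mathbb S$, which proves the bound. ∎

### C.2 Proofs for Section 4

We start with the construction shared by Theorems 2 and 4.

**Lemma 2 (Planting a Secret in the Shift).** *Let $k,\ell\ge1$ and $q,B\ge2$ be integers. For each $j$ in a finite set $J$, let $I_j$ be a tuple of $\ell$ distinct indices in $[k]$, and let $f_j:[q]^\ell\to[B]$. Suppose*
$$0<\eta\le\frac1{4\ell q^{\ell+2}B^2},\qquad0<p\le\min\Big\{1,\frac\kappa{3B}\Big\}.$$
*There is a two-step environment with $3k+6$ contexts, action set $[B]\sqcup[q]^\ell$ and $O(k|J|(B+q^\ell))$ states. For each $\theta\in[q]^k$ it has a context-free reward $r_\theta$, an optimal expert $\pi_\theta$ and a context distribution $\rho_\theta\ge\rho_o/C$, such that:*

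*(i) The law of the expert's trajectory does not depend on $\theta$.*

*(ii) With probability $1-p$, an online episode starts in the sink. Otherwise it has a fixed context $x_0$ and starts at a uniform $j\in J$, and its outcome state is determined by $j$ and the action. The mean outcome reward is $1/2$ for the action $f_j(\theta_{I_j})$, is $1/2-\eta$ for the other actions in $[B]$, and is $0$ for all remaining actions.*

Let $\mathrm{err}_\theta(\pi)$ be the probability that $\pi$ does not play $f_j(\theta_{I_j})$ in context $x_0$ at a uniform $j$. Part (ii) gives
$$\mathrm{gap}(\pi)\ge\tfrac14p\eta\cdot\mathrm{err}_\theta(\pi). \tag{3}$$

**Proof.** For $t\in[0,1]$, define
$$\phi(t)=\big((1-t)^2,\ 2t(1-t),\ t^2\big),\qquad\psi(t)=\big(t^2,\ t^2-t,\ (1-t)^2\big).$$
The vector $\phi(t)$ is a distribution, and $\langle\phi(t),\psi(t')\rangle=(t-t')^2$. The entries of $\psi(t)$ lie in $[-1/4,1]$, and their sum lies in $[1/4,1]$.

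*Step 1: the environment.* Let $Y$ consist of $x_0$, an *answer block* of three contexts, and $k$ *key blocks* of three contexts each. There are two further contexts, *filler* and *idle*.

Put $\lambda=q^{-\ell}$. For each $j$ and each action we define a nonnegative vector on $Y$, suppressing $j$ in the notation. Unlisted entries are zero.

- For $a\in[B]$, the vector $M_a$ equals $1$ at $x_0$ and $\lambda\phi(a/B)$ on the answer block.
- For $\alpha\in[q]^\ell$, the vector $M_\alpha$ equals $\lambda(\mathbf 1-\phi(f_j(\alpha)/B))$ on the answer block. For each $h\in[\ell]$, it equals $(\lambda/\ell)\phi(\alpha_h/q)$ on key block $I_j(h)$.

These vectors have masses $1+\lambda$ and $3\lambda$, respectively. Their total mass is $Z=B(1+\lambda)+3\le3B$.

The outcome states are triples $(j,a,y)$, where $a$ is any action and $y\in Y$. In context $y\in Y$, action $a$ at state $j$ leads to $(j,a,y)$. In the filler context, it leads to $(j,a,y)$ with probability proportional to $M_a(y)$.

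Contexts in key block $i$ start uniformly on $\{j:i\in I_j\}$, or in the sink if this set is empty. The idle context starts in the sink. All other contexts start uniformly on $J$. Set $\rho_o=pe_{x_0}+(1-p)e_{\rm idle}$.

*Step 2: the expert.* Fix $\theta$. At state $j$, write $\alpha^*=\theta_{I_j}$ and $a^*=f_j(\alpha^*)$. Draw $j$ uniformly, and then draw $(a,y)$ with probability $M_a(y)/Z$. Set $x=y$ if $a\in\{a^*,\alpha^*\}$, and let $x$ be the filler otherwise. The law of $(j,a,y)$ does not depend on $\theta$.

We check that this joint law arises in the environment. The vector $M_{a^*}+M_{\alpha^*}$ equals $1$ at $x_0$, equals $\lambda\mathbf 1$ on the answer block, and equals $(\lambda/\ell)\phi(\theta_i/q)$ on each key block $i\in I_j$. Its mass is $1+4\lambda$ for every $j$. Hence, given $x$, the state $j$ has the prescribed initial law. Given $(x,j,a)$, the outcome has the prescribed transition law.

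Let $\tilde\rho_\theta$ be the law of $x$. Let $\pi_\theta$ be the conditional law of $a$ given $(j,x)$, with an optimal action on pairs of probability zero. Put $\rho_\theta=(\kappa\tilde\rho_\theta+e_{\rm idle})/C$. Then (i) holds. Also $C\rho_\theta(x_0)=\kappa/Z\ge p$ and $C\rho_\theta({\rm idle})=1$, so $C\rho_\theta\ge\rho_o$.

*Step 3: the reward.* Fix $j$ and let $\omega=\langle\mathbf 1,\psi(a^*/B)\rangle$. Define $V\in\mathbb R^Y$ to be $0$ at $x_0$, to be $\psi(a^*/B)$ on the answer block, and to be $\ell q^2\psi(\theta_i/q)-\omega\mathbf 1$ on key block $i$. Then $\|V\|_\infty\le\ell q^2$. For $a\in[B]$ and $\alpha\in[q]^\ell$,
$$\langle M_a,V\rangle=\lambda\frac{(a-a^*)^2}{B^2},\qquad\langle M_\alpha,V\rangle=\lambda\Big(\|\alpha-\alpha^*\|_2^2-\frac{(f_j(\alpha)-a^*)^2}{B^2}\Big).$$
Both expressions are nonnegative, and they vanish at $a^*$ and $\alpha^*$. Define penalty vectors as follows, again with unlisted entries zero.

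- Set $c_{a^*}=c_{\alpha^*}=0$.
- For $a\in[B]\setminus\{a^*\}$, let $c_a$ equal $\lambda/B^2$ at $x_0$ and $((a-a^*)^2-1)/B^2$ on the answer block.
- For $\alpha\ne\alpha^*$, let $c_\alpha$ be constant, equal to $\langle M_\alpha,V\rangle/(3\lambda)$.

All penalties lie in $[0,\ell q^2]$, and $\langle M_a,V-c_a\rangle=0$ for every action $a$ of either kind. Put $\beta=\eta B^2/\lambda\le1/(4\ell q^2)$ and
$$r_\theta(j,a,y)=\begin{cases}\frac12+\beta\big(V(y)-c_a(y)\big)&\text{if }M_a(y)>0,\\0&\text{otherwise.}\end{cases}$$
This is a function of the state alone, with values in $[0,1]$.

*Step 4: optimality.* In the filler context every action has mean $1/2$, so every action is optimal. In context $y\in Y$, no action earns more than $\frac12+\beta V(y)$. The expert uses only actions $a\in\{a^*,\alpha^*\}$ with $M_a(y)>0$, and these attain that bound. So $\pi_\theta$ is optimal. Evaluating $r_\theta$ at $y=x_0$ gives (ii). ∎

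**Proof of Theorem 2, upper bound.** We use Theorem 1 of Eldowa et al. (2024). A learner repeatedly chooses one of $N$ known distributions $d_1,\dots,d_N$ on a finite set. It observes a sample $z$ from that distribution and the current loss of $z$, which lies in $[0,1]$. Then EXP4 has expected regret at most
$$2\max\big\{\sqrt{e\,\mathcal C\,T\log N},\ \log N\big\},$$
where their capacity $\mathcal C$ satisfies $\mathcal C\le\sum_z\max_id_i(z)-1$.

Take the $(\epsilon/2)$-list constructed for Theorem 1, so that $\log N=O(K\log(\kappa/\epsilon))$. Let $d_i=d^{\pi_i}_{\rho_o}$, and let the loss be one minus the reward. Each $\pi_i$ belongs to an explanation $(\rho_i,\pi_i)$, so $d_i\le Cd^{\pi_i}_{\rho_i}=C\mu$. Hence $\mathcal C\le\kappa$.

After $T=\lceil16e\kappa\epsilon^{-2}\log N\rceil$ episodes, the average regret is at most $\epsilon/2$. The policy of a uniformly random episode then has expected gap at most $\epsilon$. ∎

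**Proof of Theorem 2, lower bound.** Set
$$k=\Big\lfloor\frac{K-6}3\Big\rfloor,\quad B=\lceil C\rceil,\quad p=\frac\kappa{3B},\quad\eta=\frac{64\epsilon}p,\quad q=\big\lfloor(4B^2\eta)^{-1/3}\big\rfloor,\quad n=\frac{B\log q}{320\eta^2}.$$
Write $R=\kappa/\epsilon$, so that $R\ge(20B)^{15}$. Then
$$q\ge\lfloor R^{1/3}/(10B)\rfloor\ge R^{4/15}\ge(20B)^4 .$$
Also $n\ge q$, because $\eta\le1/(16q^3)$.

Apply Lemma 2 with $\ell=1$, giving any unused contexts weight zero. Let $J$ consist of all pairs $(i,f)$ with $i\in[k]$ and $f:[q]\to[B]$, where the best action at $(i,f)$ is $f(\theta_i)$. Draw $\theta$ uniformly.

We show that $T\le kn/p$ implies $\mathbb E\,\mathrm{err}_\theta\ge1/8$. By (3), the expected gap is then at least $2\epsilon$. This proves the theorem, since
$$\frac{kn}p=\frac{k\kappa\log q}{3\cdot320\cdot64^2\,\epsilon^2}=\Omega\Big(\frac{K\kappa}{\epsilon^2}\log R\Big).$$

*Step 1: one action cannot favor many candidates.* Let $f$ be uniform, and let the action $a$ depend on $f$ in any way. For $u\in[q]$, put $X(u)=\mathbf 1\{a=f(u)\}-\mathbf 1\{a\in[B]\}/B$. For fixed $w\in\mathbb R^q$, independence of the values $f(u)$ gives
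$$\mathbb E\langle w,X\rangle\le\Big(\sum_{a'\in[B]}\mathbb E\Big[\Big(\sum_uw_u\big(\mathbf 1\{f(u)=a'\}-\tfrac1B\big)\Big)^2\Big]\Big)^{1/2}\le\|w\|_2. \tag{4}$$

*Step 2: three laws.* Fix $i$ and the other coordinates of $\theta$. Call an episode *relevant* if it starts at some $(i,f)$. Let $N$ count the relevant episodes, and let $N_u$ count those in which the action is $f(u)$. Put $L=\lfloor5n/B\rfloor$. Consider the following laws of the interaction, all with the same expert data.

- Under $\mathbb P_u$, we have $\theta_i=u$.
- Under $\mathbb P_0$, every action in $[B]$ has mean $1/2-\eta$ in relevant episodes.
- The law $\mathbb Q_u$ is the same as $\mathbb P_0$, except that the first $L$ relevant plays of $f(u)$ have mean $1/2$.

Let $G_u$ be the event that the output policy plays $f(u)$ with probability at least $3/4$ at $(i,f)$, for uniform $f$. Let $E_u=G_u\cup\{N_u>L,\ N\le4n\}$.

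The laws $\mathbb P_u$ and $\mathbb Q_u$ agree on events contained in $\{N_u\le L\}$. Under every law, $\mathbb EN=pT/k\le n$. Markov's inequality therefore gives
$$\mathbb P_u(G_u^c)\ge\mathbb Q_u(G_u^c,\ N_u\le L)\ge\tfrac34-\mathbb Q_u(E_u). \tag{5}$$

*Step 3: few events $E_u$ occur under $\mathbb P_0$.* Fix the output policy, and apply (4) to the indicator of $U=\{u:G_u\text{ holds}\}$. This gives $|U|/4\le\sqrt{|U|}$, so $|U|\le16$.

Let $W_t$ be the sum of the vectors $X$ over the relevant episodes up to time $t$. Each episode has a fresh $f$, so (4) gives
$$\mathbb E\|W_t\|^2\le\mathbb E\|W_{t-1}\|^2+\frac pk\big(2\,\mathbb E\|W_{t-1}\|+q\big).$$
Thus $m=\max_{t\le T}\mathbb E\|W_t\|^2$ satisfies $m\le2n\sqrt m+nq\le m/2+3n^2$, and so $m\le6n^2$.

On $\{N_u>L,\ N\le4n\}$ we have $W_T(u)>n/B$. The expected number of such $u$ is therefore at most $6B^2$. Hence
$$\frac1q\sum_u\mathbb P_0(E_u)\le\frac{16+6B^2}q\le q^{-1/2}.$$

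*Step 4: change of measure.* Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. By the chain rule,
$$\mathrm{KL}(\mathbb Q_u\|\mathbb P_0)\le L\cdot\mathrm{kl}(\tfrac12\,\|\,\tfrac12-\eta)\le4\eta^2L\le\tfrac1{16}\log q.$$
We now use data processing, joint convexity, and the inequality $\mathrm{kl}(a\|b)\ge a\log(1/b)-\log2$. Since $q\ge2^{16}$, they give
$$\frac1q\sum_u\mathbb Q_u(E_u)\le\frac{\frac1{16}\log q+\log2}{\frac12\log q}\le\frac14.$$
By (5), the event $G_{\theta_i}$ fails with probability at least $1/2$. When it fails, the error on the states $(i,f)$ exceeds $1/4$. Averaging over $i$ and the other coordinates gives $\mathbb E\,\mathrm{err}_\theta\ge1/8$. ∎

**Proof of Theorem 3.** *Upper bound.* Put $g_t=(R_t-\frac12)e_{x_t}$, and let $\langle\cdot,\cdot\rangle_o$ be the inner product of $\|\cdot\|_o$. Conditionally on the past, (2) gives
$$\mathbb E\langle g_t,\rho_t-\rho_e\rangle_o=\sum_x\big(v^{\pi_t}(x)-\tfrac12\big)\big(\rho_t(x)-\rho_e(x)\big)=\langle\rho_t-\rho_e,v^{\pi_t}\rangle\ge\frac{\mathrm{gap}(\pi_t)}C.$$
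Moreover, $\mathbb E\|g_t\|_o^2\le K/4$. Projection onto $F$ does not increase the distance to $\rho_e$. Hence $\|\rho_1-\rho_e\|_o\le\sigma$, and
$$\|\rho_{t+1}-\rho_e\|_o^2\le\|\rho_t-\rho_e\|_o^2-2h\langle g_t,\rho_t-\rho_e\rangle_o+h^2\|g_t\|_o^2.$$
Summing over $t$ and taking expectations,
$$\frac1C\,\mathbb E\sum_t\mathrm{gap}(\pi_t)\le\frac{\sigma^2}{2h}+\frac{hKT}8=\frac\sigma2\sqrt{KT}.$$

*Lower bound.* Take $k=\lfloor K/3\rfloor$ disjoint copies of the example in Appendix A, with independent uniform signs $\theta_i$. Use $\delta=\sigma$ and $\eta=\sqrt{k/(32T)}$. Each copy has mass $1/k$. Within copy $i$, the distribution $\rho_e$ splits this mass according to $\rho_{\theta_i}$, and $\rho_o$ splits it as $(\frac12,\frac14,\frac14)$.

Then $\rho_o\le2\rho_e$ and $\chi^2(\rho_e\|\rho_o)=\sigma^2/2$. The expert's trajectory law does not depend on the signs.

Flipping one sign changes the law of the interaction by relative entropy at most $16\eta^2T/k=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So in context $0$ of each copy, the output plays the wrong action with probability at least $1/4$. The gap is $\eta\sigma/4$ times the average of these probabilities, so its expectation is at least $\eta\sigma/16=\Omega(\sigma\sqrt{K/T})$. ∎

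**Proof of Theorem 4.** In the construction we may take $C$ rational, since an instance valid for a smaller constant is valid for $C$. Choose an integer $s>(b+1)/\zeta$, and take $\ell$ and $f$ from Assumption 2. Put $q=B=2$, identifying $[2]$ with bits. Fix dyadic constants $p,\eta$ allowed by Lemma 2, and set $\epsilon=p\eta/160$. Suppose a learner as in the statement exists.

We are given tuples $I_1,\dots,I_m$, where $m=k^s$, and a string $z\in\{0,1\}^m$. Build the environment of Lemma 2 with $J=[m]$ and $f_j=f$. Its dynamics and the expert's trajectory law depend only on the tuples and the vectors $M_a$. They can therefore be computed in polynomial time without $\theta$. Here $K=O(k)$ and $|\mathcal S||\mathcal A|=O(km)$, so the learner uses $O(k^{b+1}m^{1-\zeta})=o(m)$ episodes.

Run the learner, simulating the rewards of Lemma 2(ii) with $z_j$ as the best action at $j$. Reject if it exceeds its time or episode budget, or fails to output a policy. Otherwise, accept if its policy errs against $z$ with probability at most $1/4$ at a uniform $j$.

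If $z_j=f(\theta_{I_j})$ for all $j$, the simulation is a valid instance. By (3), the expected error is at most $4\epsilon/(p\eta)=1/40$. So we accept with probability at least $9/10$.

If $z$ is uniform, condition on the interaction and the output. The bits at the $m-o(m)$ unvisited states remain independent and uniform. The errors at these states are independent, lie in $[0,1]$, and have mean at least $1/2$. By Hoeffding's inequality, we accept with probability $o(1)$. The distinguishing advantage exceeds $1/3$ for large $k$, contradicting Assumption 2. ∎

### C.3 Proofs for Appendix B

**Proof of Proposition 2.** (a) In Definition 1, replace $d^\pi_\rho=\mu$ by $d^\pi_\rho\le\bar\mu$. The set $F$ is still a polytope containing $\rho_e$. The vectors $\bar\mu-d^\pi_\rho$ and $\bar\mu-\mu$ are nonnegative and have mass at most $\epsilon/C$. Hence $|\langle r,d^\pi_\rho-\mu\rangle|\le\epsilon/C$.

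The equalities in Lemma 1 therefore hold up to $\epsilon/C$, which adds $\epsilon$ to each gap bound. In Theorem 2, the capacity is now at most $\kappa+\epsilon\le3\kappa/2$. The proofs are otherwise unchanged.

Let $\hat\mu$ be the empirical law of $n$ draws, and put $\Lambda=\log(|\mathcal S||\mathcal A|/\delta)$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ we have $\mu-\hat\mu\le\sqrt{2\mu\Lambda/n}$ in every coordinate. On that event, $\bar\mu=(\sqrt{\hat\mu}+\sqrt{2\Lambda/n})^2$ dominates $\mu$. Its mass is at most $(1+\sqrt{2|\mathcal S||\mathcal A|\Lambda/n})^2$, which gives the sample bound.

(b) Let $U$ be the subspace, and replace $F$ by $F\cap U$. This set has dimension at most $k-1$, which is all that the upper bounds of Theorems 1 and 2 use.

For Theorem 3, let $\Pi_U$ be the orthogonal projection onto $U$ for $\langle\cdot,\cdot\rangle_o$. Replacing $g_t$ by $\Pi_Ug_t$ changes neither the iterates nor the inner product with $\rho_t-\rho_e$. The vectors $\sqrt{\rho_o(x)}\,e_x$ form an orthonormal basis, so
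$$\mathbb E\|\Pi_Ug_t\|_o^2\le\tfrac14\sum_x\rho_o(x)\|\Pi_Ue_x\|_o^2=\tfrac14\operatorname{tr}\Pi_U\le k/4 .$$
The rest of the proof is unchanged. ∎
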